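# Estimating the spacing distribution of random change points beyond the localization limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

A piecewise constant signal is observed in white noise over $T$ time units, with signal-to-noise ratio $s\ge1$ per unit. Its change points and jump sizes form a stationary mixing marked point process with bounded joint intensities. Spacings are bounded below and absolute jump sizes are bounded above and below, but no Markov or renewal structure is assumed. We study $L^1$-estimation, on a bounded cube, of the $\beta$-Hölder joint density of $r$ consecutive spacings. If $s$ exceeds a sufficiently large multiple of $\log T$, the minimax rate is
$$\max\big\{T^{-\beta/(2\beta+r)},\ (Ts^{2r+2})^{-\beta/(2\beta+3r+2)}\big\}.$$
If the jumps take a bounded number of unknown values, this is the minimax rate for every $s\ge1$. For general jump sizes and $s=o(\log T)$, consistent estimation remains possible but no polynomial rate is. The optimal estimator never locates a change point. It uses moving sums only to weight the differenced data. In contrast, every estimator based on the MOSUM change point estimates loses a polynomial factor when $s$ is polynomially smaller than $T^{1/(2\beta+r)}$, even if the bandwidth is large enough for all changes to be found. The upper bounds with the displayed rate extend to time series of length $n$ whose errors satisfy a strong invariance principle, provided that $T\le n^c$ for a small $c>0$.

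**Keywords:** random change points, regime switching model, dwell time distribution, moving sum statistics, minimax rates

**AMS Subject Classification 2020:** 62G07; 62C20; 62M10

## 1 Introduction

When change points are random, there are two objects to estimate: the realized change points and the mechanism that produces them. The first problem is well understood. [Kirch and Muhsal, 2014] show that a moving sum (MOSUM) procedure recovers the number and locations of exogenous random change points. A jump of size $d$ is localized to within order $d^{-2}$, and they obtain the limit law of the error. Optimal detection conditions and localization rates for deterministic configurations are given by [Wang et al., 2020], [Cho and Kirch, 2022] and [Verzelen et al., 2023].

The second problem is often the reason for segmenting the data. In ion channel analysis, for example, a recording is segmented in order to study the durations of the segments [Pein et al., 2021]. The joint law of adjacent durations then discriminates between mechanisms. Corrections for limited resolution exist for parametric Markov mechanisms [Magleby and Weiss, 1990, Colquhoun et al., 1996]. There is also likelihood theory for the hidden telegraph process [Khasminskii and Kutoyants, 2018] and for discrete hidden semi-Markov chains [Barbu and Limnios, 2008]. In the minimax theory of nonparametric hidden Markov models [Abraham et al., 2023], the emission laws are nonparametric while the switching mechanism remains a finite Markov chain.

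In this paper, the mechanism is nonparametric. We estimate the joint density of any fixed number $r$ of consecutive spacings. Let $T$ be the length of the record and $s$ the signal-to-noise ratio, both on the time scale of the spacings. A single change can then be localized to within order $1/s$ at best. Under Assumptions C.1–C.4 below, we prove three results.

1. For $s\ge C_0\log T$ we find the minimax rate in $T$ and $s$ jointly, with no logarithmic gap. It equals the rate for directly observed spacings if and only if $s\gtrsim T^{1/(2\beta+r)}$. Below this threshold, the optimal estimator resolves the density on a scale finer than $1/s$.
2. Below the detection boundary $s\asymp\log T$, the answer depends on the set of jump sizes. With boundedly many values, as in any model with finitely many regimes, the same rate holds down to $s=1$. With a continuum of values, polynomial rates become impossible.
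3. Segmenting first loses information. The MOSUM estimates have the optimal localization rate. Nevertheless, no function of them, including any deconvolution of their errors, attains the minimax rate when $\log T\ll s\ll T^{1/(2\beta+r)}$.

The method rests on the following observation. The derivative of the signal is a point measure sitting exactly on the change points. We multiply the differentiated data by a *gate*, a random weight built from moving sums of an independent copy of the data. This suppresses most of the noise and moves none of the atoms. Estimating a change point, in contrast, moves it.

Several ingredients are borrowed. Recovering length distributions from second derivatives of correlation functions is an old idea in scattering theory [Méring and Tchoubar, 1968]. The splitting of Gaussian data into independent copies is described in [Nemirovski, 2000], and the removal of bias by imaginary noise in [Stefanski, 1989]. Polynomial approximation and moment matching follow [Lepski et al., 1999] and [Cai and Low, 2011]. Our interpolation at estimated atoms is related to [Wu and Yang, 2020], and our Fourier lower bound to [Fan, 1991]. To our knowledge, the gated statistic and the three results above are new.

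The main restriction is that spacings are bounded below by a fixed fraction of the time unit, which excludes exactly exponential durations. The estimators also use the smoothness $\beta$ and the constants of the class.

Section 2 introduces the model and the gated statistic. Section 3 gives the rates, the lower bound for segmentation and the extension to time series. All proofs are in Section 4.

## 2 Gated moving sums for random change points

### 2.1 Modeling random changes

For $T\ge3$ and known $s\ge1$ we observe
$$dY_t=\xi_t\,dt+s^{-1/2}dW_t,\qquad \xi_t=\xi_0+\sum_{0<k_j\le t}d_j,\qquad 0\le t\le T. \tag{2.1}$$
Here $W$ is a standard Wiener process independent of $\xi$. The pairs $(k_j,d_j)_{j\in\mathbb Z}$, with $k_0\le0<k_1$, form a stationary marked point process. The initial level $\xi_0$ is an arbitrary random variable, and none of our statistics depends on it. Section 3.4 connects (2.1) with the discrete time model.

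Fix an integer $r\ge1$ and constants $\beta>0$ and $L,R\ge1$.

**Assumption C.1.** Almost surely, $k_{j+1}-k_j>1/L$ and $d_j\in\mathcal D=\{d\in\mathbb R:1\le|d|\le L\}$ for all $j$.

**Assumption C.2.** The factorial moment measures of $\{k_j\}$ of orders $1,\dots,r+1$ have densities bounded by $L$.

**Assumption C.3.** Square integrable functions of the marked points in $(-\infty,0]$ and in $[t,\infty)$ have correlation at most $L(1+t)^{-2}$.

The target is the density $f$ of the measure
$$B\mapsto E\,\#\{j:\ k_j\in[0,1],\ (k_{j+1}-k_j,\dots,k_{j+r}-k_{j+r-1})\in B\}$$
on $\mathbb R^r$. It is the joint density of $r$ consecutive spacings following a typical change, multiplied by the intensity of changes.

**Assumption C.4.** The $\beta$-Hölder norm of $f$ on $\mathbb R^r$ is at most $L$.

Let $\mathcal P$ be the class of laws satisfying C.1–C.4. Let $\mathcal P_K\subset\mathcal P$ consist of the laws under which the jumps lie in some deterministic set of at most $K$ values. These values are unknown. They may be arbitrarily close to each other and arbitrarily rare.

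We write $\|\cdot\|$ for the norm of $L^1([0,R]^r)$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $r,\beta,L,R$ and, where relevant, $K$.

### 2.2 The gated statistic

Take auxiliary independent Wiener processes $B^1,\dots,B^m$ with average $\bar B$, and put
$$Y^i=Y+\sigma(B^i-\bar B),\qquad \sigma^2=m/s.$$
A covariance computation shows that, given $\xi$, these are independent observations of (2.1) with noise level $\sigma$. We call them *copies*. The number $m$ is a constant everywhere except in the proof of Theorem 3.3.

Let $v$ be a smooth odd function, compactly supported in $\{1/2<|u|<1\}$ and nonnegative on $(0,\infty)$, with $\int_0^\infty v=1$. Put $\delta=1/(8L)$. For $G\le\delta$, the tapered moving sum of a copy is
$$M_G(t)=\frac1G\int v\Big(\frac{u-t}{G}\Big)\,dY^i_u .$$
A bar over a statistic denotes its conditional mean given $\xi$, and a dot denotes its time derivative. Given $\xi$, $M_G(t)$ is Gaussian with variance $\sigma^2\|v\|_2^2/G$. By C.1, $|\bar M_G(t)|\le L$ and
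$$\bar M_G(t)=\begin{cases}0,&\text{if }(t-G,t+G)\text{ contains no change point},\\ d_j,&\text{if }|t-k_j|\le G/2.\end{cases} \tag{2.2}$$

A *gate* $a(t)$ is a fixed smooth function of finitely many moving sums at fixed offsets from $t$, all using only data in $[t-\delta,t+R]$. Let $a_0,\dots,a_r$ be gates computed from disjoint sets of copies. Denote $r+1$ further copies by $Y^{(0)},\dots,Y^{(r)}$.

Fix $h\in C_c^\infty((0,1))$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. For $x\in[1/L,R]^r$ and $0<b\le\delta$, set
$$h_{i,x}(t_0,\dots,t_r)=h(t_0-i)\prod_{p=1}^r\frac1b\,h\Big(\frac{t_p-t_{p-1}-x_p}{b}\Big).$$
With $N=\lfloor T-(r+1)(R+1)\rfloor$, the gated statistic is
$$Z(x)=\frac{(-1)^{r+1}}{N}\sum_{i=1}^N\int\partial_{t_0}\cdots\partial_{t_r}\Big\{h_{i,x}(t)\prod_{p=0}^ra_p(t_p)\Big\}\,dY^{(0)}_{t_0}\cdots dY^{(r)}_{t_r}. \tag{2.3}$$
The integrand is smooth and compactly supported, so the integral is defined pathwise by integration by parts.

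We take $T$ large enough that $N\ge T/2$ and that the bandwidths $b$ chosen later are at most $\delta$. For bounded $T$, the estimator $0$ satisfies all our risk bounds.

**Proposition 2.1.** *Assume C.1–C.3. Let $\eta\ge0$ be supported in $[-\delta,\delta]$ with $\int\eta\le1$. Suppose that each gate $a=a_p$ satisfies, for all $t$,*
$$E[a(t)^2\mid\xi]\le A,\qquad \sigma^2E\big[b^{-2}a(t)^2+\dot a(t)^2\mid\xi\big]\le A\Big(1+\sum_j\eta(t-k_j)\Big). \tag{2.4}$$
*Then*
$$E[Z(x)\mid\xi]=\frac1N\sum_{i=1}^N\ \sum_{j_0<\dots<j_r}h_{i,x}(k_{j_0},\dots,k_{j_r})\prod_{p=0}^rd_{j_p}\bar a_p(k_{j_p}), \tag{2.5}$$
$$\operatorname{Var}Z(x)\lesssim\frac{A^{r+1}}{Tb^r}. \tag{2.6}$$
*The constant does not depend on $m$. Both assertions also hold for $r=0$, where we take $b=\delta$.*

In (2.5), the kernel is evaluated at the true change points, however small $b$ is.

### 2.3 Choosing the gates

Let $\Psi:\mathbb R\to[0,1]$ be smooth and even, equal to $0$ on $[-1/3,1/3]$ and to $1$ outside $(-2/3,2/3)$. Put $G_l=108\,\|v\|_2^2\,\sigma^2\,2^l$, and let $J\ge0$ be the smallest integer with $2^J\ge\log s$. There is a constant $s_0$ such that $G_J\le\delta$ for all $s\ge s_0$. Using one copy, define
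$$g(t)=\prod_{l=0}^J\Psi\big(M_{G_l}(t)\big)\quad\text{if }s\ge s_0,\qquad g\equiv1\quad\text{if }s<s_0. \tag{2.7}$$
The fine scales confine this gate to distance of order $1/s$ from a change. The coarse scales keep it closed elsewhere.

**Lemma 2.2.** *Assume C.1.*

*a) There is a known entire function $\kappa$, real on $\mathbb R$, with $\bar g(k_j)=\kappa(d_j)$ for all $j$. It satisfies $|\kappa(z)-1|\le1/4$ for all complex $z$ with $\operatorname{dist}(z,\mathcal D)\le1/9$.*

*b) Let $q$ be a gate computed from other copies, with $E[q(t)^2+\dot q(t)^2\mid\xi]\lesssim1$. Then $a=gq$ satisfies (2.4) with $A\lesssim1+(sb)^{-2}$.*

Two tasks remain. We must cancel the weights $d\kappa(d)$ in (2.5), and we must discard tuples of change points that are not consecutive. For these we use gates $w$ and $u$ built from moving sums $M_\delta(t)$, with conditional means of the form
$$\bar w(t)=w^*(\bar M_\delta(t)),\qquad \bar u(t)=u^*(\bar M_\delta(t)).$$
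Set
$$a_p(t)=g(t)\,w(t)\prod_{i=1}^{\lfloor x_{p+1}/\delta\rfloor-1}u(t+i\delta)\quad(p<r),\qquad a_r(t)=g(t)\,w(t), \tag{2.8}$$
where every factor of every $a_p$ uses its own copies. The estimator is $\hat f=Z$ on $[1/L,R]^r$ and $\hat f=0$ on the rest of $[0,R]^r$, where $f$ vanishes.

**Lemma 2.3.** *Assume C.1–C.4. Suppose that $|w^*|\lesssim1$ on $\mathcal D$ and $|u^*|\lesssim1$ on $[-L,L]$, and put*
$$e(d)=|1-d\kappa(d)w^*(d)|+|u^*(d)|+|1-u^*(0)|.$$
*Then*
$$\|E\hat f-f\|\lesssim b^\beta+E\sum_{k_j\in[0,1]}e(d_j).$$
*The same holds if $g$ and $\kappa$ are both replaced by $1$.*

## 3 Estimating the law of the spacings

For a class $\mathcal Q$, write $\mathcal R(\mathcal Q)=\inf_{\hat f}\sup_{\mathcal Q}E\|\hat f-f\|$, where the infimum is over all estimators based on (2.1). The loss is convex, so auxiliary randomization does not change this quantity.

Throughout this section $L\ge L_0(\beta,r)$. This is needed only to make the classes rich enough for the lower bounds. For $\gamma\in\{2,3\}$ define
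$$\psi_\gamma=\max\Big\{T^{-\frac{\beta}{2\beta+r}},\ \big(Ts^{\gamma(r+1)}\big)^{-\frac{\beta}{2\beta+r+\gamma(r+1)}}\Big\}. \tag{3.1}$$

### 3.1 Minimax rates

**Theorem 3.1.** *There is a constant $C_0$ such that, for all $T\ge3$ and $s\ge C_0\log T$,*
$$\mathcal R(\mathcal P)\asymp\psi_2 .$$

**Remark 3.1.** The first term in (3.1) is the usual rate for an $r$-variate density based on $T$ direct observations. It is the larger term exactly when $s\ge T^{1/(2\beta+r)}$. For smaller $s$, the optimal bandwidth $b=\psi_2^{1/\beta}$ equals
$$\frac1s\Big(\frac{s^{2\beta+r}}{T}\Big)^{1/(2\beta+3r+2)}.$$
This can be polynomially smaller than the localization error $1/s$.

### 3.2 Below the detection boundary

**Theorem 3.2.** *For every fixed $K\ge1$, all $T\ge3$ and all $s\ge1$,*
$$\mathcal R(\mathcal P_K)\asymp\psi_2 .$$

The upper bound applies to every regime switching model in $\mathcal P$ with a bounded number of regimes and unknown means. Without such a bound, the condition on $s$ in Theorem 3.1 has the right order.

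**Theorem 3.3.** *Let $\Lambda=\log T/\log(2+s^{-1}\log T)$. For all $T\ge3$ and $s\ge1$,*
$$c\,e^{-C\Lambda}\le\mathcal R(\mathcal P)\le C\,e^{-c\Lambda}.$$

Thus $\mathcal R(\mathcal P)\to0$ as $T\to\infty$, uniformly in $s\ge1$. The convergence is polynomial in $T$ if and only if $\liminf s/\log T>0$. In the range $s<C_0\log T$, the theorem determines the exponent only up to a constant factor.

### 3.3 Estimated locations are not sufficient

Extend $Y$ to the whole line and consider the MOSUM estimates
$$\hat k_j=\operatorname*{arg\,max}_{|t-k_j|\le G/2}\big|Y_{t+G}-2Y_t+Y_{t-G}\big|. \tag{3.2}$$
This is the continuous time form of the estimator of [Kirch and Muhsal, 2014] with known variance. We help it by supplying the correct neighborhood of every change, so there are neither missed nor spurious changes. The indices $1\le j\le LT+1$ include all changes in $(0,T]$.

**Theorem 3.4.** *There is a constant $C_1$ with the following property. If $G\le\delta$ and $sG\ge C_1\log T$, then every estimator $\tilde f$ based only on $(\hat k_j,d_j)_{1\le j\le LT+1}$ satisfies*
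$$\sup_{\mathcal P_1}E\|\tilde f-f\|\gtrsim\psi_3 .$$

**Remark 3.2.** a) The condition on $sG$ corresponds to the signal condition (2.8) of [Kirch and Muhsal, 2014].

b) For $s\le T^{1/(2\beta+r)}$,
$$\frac{\psi_3}{\psi_2}=\Big(\frac{T}{s^{2\beta+r}}\Big)^{\frac{\beta(r+1)}{(2\beta+3r+2)(2\beta+4r+3)}}.$$
For example, if $r=1$, $\beta=2$ and $s$ is a power of $\log T$, the two rates are $T^{-2/9}$ and $T^{-2/11}$ up to logarithms.

c) The loss has a simple source. The likelihood of a change point is as rough as a Brownian path, so its Fourier transform decays like $|\omega|^{-1}$. The density of the error $\hat k_j-k_j$ has only a square root cusp, so its Fourier transform decays like $|\omega|^{-3/2}$. Taking the maximizer therefore discards high frequency information.

### 3.4 Time series errors

Consider the discrete time model
$$X_i=\Delta_n\,\xi_{iT/n}+\varepsilon_i,\qquad i=1,\dots,n. \tag{3.3}$$
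The time unit $n/T$ and the jump scale $\Delta_n>0$ are given, and $\xi$ is independent of the errors. The law of $\xi$ may depend on $n$. As in Assumption E.2 of [Kirch and Muhsal, 2014], suppose that on a suitable probability space
$$\sum_{i\le n}\varepsilon_i-\tau\widetilde W(n)=O\big(n^{1/(2+\nu)}\big)\quad\text{a.s.}$$
for a Wiener process $\widetilde W$ and some $\nu>0$. The error law and the long-run variance $\tau^2$ are unknown. We assume a known upper bound for $\tau$, normalized to $\tau\le1$.

**Corollary 3.5.** *Put $s=n\Delta_n^2/T$. There is $c_*>0$, depending only on $\nu$ and the constants of the class, with the following property. Let $T\to\infty$ with $T\le n^{c_*}$. Suppose either that the law of $\xi$ is in $\mathcal P$ and $s\ge C_0\log T$, or that it is in $\mathcal P_K$ and $s\ge1$. Then there is an estimator based on (3.3) with $\|\hat f-f\|=O_P(\psi_2)$.*

## 4 Proofs

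### 4.1 Proofs of Section 2

**Proof of Proposition 2.1.** Write $Z(x)=N^{-1}\sum_iH_i$ and $\Phi=h_{i,x}\prod_pa_p$. Given $\xi$ and the gates, $dY^{(p)}=\xi\,dt+\sigma\,dW^{(p)}$ with independent Wiener processes $W^{(p)}$. For smooth compactly supported $\phi$,
$$-\int\dot\phi\,dY^{(p)}=\sum_jd_j\phi(k_j)-\sigma\int\dot\phi\,dW^{(p)}.$$
Applying this in each coordinate gives $H_i=\sum_{I\subset\{0,\dots,r\}}H_{i,I}$, where
$$H_{i,I}=(-\sigma)^{|I|}\sum_{(j_p)_{p\notin I}}\ \prod_{p\notin I}d_{j_p}\int\partial_I\Phi\,\big|_{t_p=k_{j_p},\,p\notin I}\ \prod_{p\in I}dW^{(p)}_{t_p}.$$
Terms with $I\ne\emptyset$ are conditionally centered. The gates are independent given $\xi$, so the term $I=\emptyset$ yields (2.5).

The function $\Phi$ is supported in
$$S=\{t:\ t_0\in(i,i+1),\ t_p-t_{p-1}\in(x_p,x_p+b),\ 1\le p\le r\},$$
which has volume $b^r$. By the product rule,
$$|\partial_I\Phi|\lesssim b^{-r}1_S\prod_{p\in I}\big(b^{-1}|a_p|+|\dot a_p|\big)\prod_{p\notin I}|a_p|.$$
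By C.1, the sum defining $H_{i,I}$ has a bounded number of nonzero terms. The Cauchy–Schwarz inequality, the Itô isometry and (2.4) therefore give
$$E[H_i^2\mid\xi]\lesssim A^{r+1}b^{-2r}\mu^{\otimes(r+1)}(S),\qquad \mu(dt)=dt+\sum_j\big(\delta_{k_j}(dt)+\eta(t-k_j)\,dt\big),$$
where $\delta_k$ is the point mass at $k$.

Expand the product measure. On $S$, any two coordinates differ by more than $1/L>2\delta$. Hence all terms that attach two coordinates to the same change point vanish. Each remaining term is a sum over distinct change points, and by C.2 its expectation is at most $2^{r+1}L\,b^r$. Thus $EH_i^2\lesssim A^{r+1}b^{-r}$.

Finally, $H_i$ depends only on the marked points and the noise increments in $[i-1,i+C]$. If two such windows are disjoint, then
$$\operatorname{Cov}(H_i,H_{i'})=\operatorname{Cov}\big(E[H_i\mid\xi],E[H_{i'}\mid\xi]\big).$$
Summing these covariances with C.3 proves (2.6). ∎

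**Proof of Lemma 2.2.** For $s<s_0$ take $\kappa\equiv1$. Part b) then holds because $\sigma^2b^{-2}\lesssim(sb)^{-2}$. Now let $s\ge s_0$.

a) The weight functions of $M_{G_0}(t),\dots,M_{G_J}(t)$ have disjoint supports. Given $\xi$, these variables are therefore independent, with variances $\sigma_l^2=2^{-l}/108$. By (2.2), $\bar g(k_j)=\kappa(d_j)$, where $\kappa=\prod_l\kappa_l$ and
$$1-\kappa_l(z)=\frac1{\sqrt{2\pi}\,\sigma_l}\int\big(1-\Psi(y)\big)e^{-(y-z)^2/(2\sigma_l^2)}\,dy.$$
Each $\kappa_l$ is entire. If $\operatorname{dist}(z,\mathcal D)\le1/9$, then $|\operatorname{Re}z|\ge8/9$ and $|\operatorname{Im}z|\le1/9$. The integrand vanishes for $|y|\ge2/3$, so
$$|1-\kappa_l(z)|\le\exp\Big(\frac{(1/9)^2-(2/9)^2}{2\sigma_l^2}\Big)=\exp(-2^{l+1}).$$
These bounds sum to less than $0.16$. Hence $|\kappa(z)-1|\le e^{0.16}-1<1/4$.

b) Let $\mathcal E_t$ be the event that $|M_{G_l}(t)|>1/3$ for all $l\le J$. Then
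$$g(t)\le1_{\mathcal E_t},\qquad |\dot g(t)|\lesssim1_{\mathcal E_t}\sum_l|\dot M_{G_l}(t)|.$$
Given $\xi$, $\dot M_{G_l}(t)$ is Gaussian with mean and standard deviation $O(1/G_l)$. Since $\sum_l1/G_l\lesssim s$, the Cauchy–Schwarz inequality gives
$$E\big[g(t)^2+s^{-2}\dot g(t)^2\mid\xi\big]\lesssim P(\mathcal E_t\mid\xi)^{1/2}.$$

Let $\varrho$ be the distance from $t$ to the nearest change point. If $G_l\le\varrho$, then $\bar M_{G_l}(t)=0$ and so $P(\mathcal E_t\mid\xi)\le\exp(-6\cdot2^l)$. Use the largest such $l\le J$, or the trivial bound if $\varrho<G_0$. This gives
$$P(\mathcal E_t\mid\xi)^{1/2}\lesssim s^{-1}+e^{-\varrho/G_0}1_{\{\varrho\le G_J\}}\lesssim s^{-1}\Big(1+\sum_j\eta(t-k_j)\Big),$$
where $\eta(t)=(2G_0)^{-1}e^{-|t|/G_0}1_{\{|t|\le G_J\}}$. By conditional independence of $g$ and $q$, the gate $a=gq$ satisfies $E[a(t)^2\mid\xi]\lesssim1$ and
$$\sigma^2E\big[b^{-2}a(t)^2+\dot a(t)^2\mid\xi\big]\lesssim\frac{b^{-2}+s^2}{s^2}\Big(1+\sum_j\eta(t-k_j)\Big).\qquad∎$$

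**Proof of Lemma 2.3.** Consider a tuple that contributes to (2.5), with weight $\prod_pd_{j_p}\bar a_p(k_{j_p})$. This weight is a product of a bounded number of bounded factors. They are the numbers $d_{j_p}\kappa(d_{j_p})w^*(d_{j_p})$ and the values $u^*(\bar M_\delta(k_{j_p}+i\delta))$.

Suppose first that the tuple is consecutive. The window of each factor $u$ in $a_p$ lies in $(k_{j_p},k_{j_p}+x_{p+1})$, which contains no change point. All these factors thus have conditional mean $u^*(0)$, and the weight is $1+O(\sum_pe(d_{j_p}))$.

Otherwise, some $k_j$ lies strictly between $k_{j_p}$ and $k_{j_{p+1}}$. By C.1 and $b\le\delta$,
$$8\delta<k_j-k_{j_p}<x_{p+1}-7\delta .$$
So $k_j$ is within $\delta/2$ of one of the points $k_{j_p}+i\delta$ used in (2.8). By (2.2), the corresponding factor is $u^*(d_j)$, and the weight is $O(e(d_j))$.

In both cases, the weight differs from the indicator that the tuple is consecutive by at most $C\sum_{j_0\le j\le j_r}e(d_j)$, uniformly in $x$. Each $i$ contributes a bounded number of tuples, all lying in $[i,i+C]$, and $\int|h_{i,x}|\,dx\lesssim1$. By stationarity, replacing the weights by the indicators changes $E\hat f$ by at most $C\,E\sum_{k_j\in[0,1]}e(d_j)$ in $L^1$.

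After this replacement, Campbell's formula shows that the expectation of (2.5) is
$$\int f(x+by)\prod_{p=1}^rh(y_p)\,dy.$$
By C.4 and the moment conditions on $h$, this is $f(x)+O(b^\beta)$. ∎

### 4.2 Proofs of the upper bounds of Section 3

For Theorems 3.1 and 3.2 take $b=\psi_2^{1/\beta}$. Suppose that $w$, $u$ and their derivatives have bounded conditional second moments. Then Proposition 2.1 and Lemma 2.2 b) give
$$\operatorname{Var}Z(x)\lesssim\frac1{Tb^r}+\frac1{Ts^{2r+2}b^{3r+2}}\lesssim\psi_2^2. \tag{4.1}$$
Put $\Gamma(z)=1/(z\kappa(z))$. By Lemma 2.2 a), $\Gamma$ is analytic within distance $1/9$ of $\mathcal D$, and bounded there uniformly in $s$.

**Proof of the upper bound in Theorem 3.1.** Let $\Gamma_0:\mathbb C\to\mathbb R$ be the product of $\operatorname{Re}\Gamma$ and a fixed smooth cutoff. The cutoff equals one within distance $1/18$ of $\mathcal D$ and zero beyond distance $1/12$. By Cauchy's estimates, every derivative of $\Gamma_0$ is bounded uniformly in $s$.

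With moving sums from four different copies, set
$$w(t)=\Gamma_0\Big(M^1_\delta(t)+\mathrm i\,\frac{M^2_\delta(t)-M^3_\delta(t)}{\sqrt2}\Big),\qquad u(t)=1-\Psi\big(M^4_\delta(t)\big).$$
These gates are bounded and their derivatives have bounded conditional second moments. Hence (4.1) holds.

Given $\xi$, the argument of $\Gamma_0$ is a circularly symmetric complex Gaussian variable, centered at $\bar M_\delta(t)$, with variance $O(1/s)$. For $d\in\mathcal D$, the function $\Gamma_0$ is harmonic in the disc of radius $1/18$ about $d$. The mean value property gives
$$w^*(d)=\Gamma(d)+O(e^{-cs}).$$
Gaussian tail bounds give $|u^*(d)|+|1-u^*(0)|\lesssim e^{-cs}$. Thus $e(d)\lesssim e^{-cs}\le1/T$ if $C_0$ is large. Lemma 2.3 and (4.1) complete the proof. ∎

For a polynomial $P(z)=\sum_l\alpha_lz^l$, define the gate
$$P\langle t\rangle=\sum_l\alpha_l\prod_{i=1}^lM^i_\delta(t),$$
where the $M^i_\delta$ come from different copies. Its conditional mean is $P(\bar M_\delta(t))$.

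**Proof of the upper bound in Theorem 3.2.** For $\mathbf z\in\mathcal D^K$ put $\Omega_{\mathbf z}(d)=\prod_{i=1}^K(d-z_i)^2$, and define
$$u^*_{\mathbf z}(d)=\frac{\Omega_{\mathbf z}(d)}{\Omega_{\mathbf z}(0)},\qquad w^*_{\mathbf z}(d)=\frac1{2\pi\mathrm i}\oint\frac{\Gamma(\zeta)}{\Omega_{\mathbf z}(\zeta)}\,\frac{\Omega_{\mathbf z}(\zeta)-\Omega_{\mathbf z}(d)}{\zeta-d}\,d\zeta .$$
The contour consists of the two closed curves at distance $1/18$ from $\mathcal D$. Both functions are polynomials of degree at most $2K$, with coefficients bounded uniformly in $\mathbf z$ and $s$. By Cauchy's formula, for $d\in\mathcal D$,
$$\Gamma(d)-w^*_{\mathbf z}(d)=\frac{\Omega_{\mathbf z}(d)}{2\pi\mathrm i}\oint\frac{\Gamma(\zeta)\,d\zeta}{\Omega_{\mathbf z}(\zeta)(\zeta-d)}=O\big(\Omega_{\mathbf z}(d)\big).$$

Let $\hat f_{\mathbf z}$ be the estimator with gates $w^*_{\mathbf z}\langle t\rangle$ and $u^*_{\mathbf z}\langle t\rangle$. Then $e(d)\lesssim d^2\Omega_{\mathbf z}(d)$, and Lemma 2.3 gives
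$$\|E\hat f_{\mathbf z}-f\|\lesssim\psi_2+Q(\mathbf z),\qquad Q(\mathbf z)=E\sum_{k_j\in[0,1]}d_j^2\,\Omega_{\mathbf z}(d_j). \tag{4.2}$$
Expand the polynomials into monomials. Then $\hat f_{\mathbf z}(x)$ is a linear combination, with bounded coefficients, of boundedly many statistics (2.3) that do not depend on $\mathbf z$. Each of them satisfies (4.1), so
$$E\sup_{\mathbf z}\|\hat f_{\mathbf z}-E\hat f_{\mathbf z}\|\lesssim\psi_2. \tag{4.3}$$

It remains to choose $\mathbf z$. Let $\hat Q(\mathbf z)$ be the statistic (2.3) with $r=0$ and gate $P\langle t\rangle$, where $P(d)=d\,\Omega_{\mathbf z}(d)$. By (2.5), it is unbiased for $Q(\mathbf z)$. The same expansion into monomials, together with (2.6), gives
$$E\sup_{\mathbf z}|\hat Q(\mathbf z)-Q(\mathbf z)|\lesssim T^{-1/2}.$$
In $\mathcal P_K$ we have $\min_{\mathbf z}Q(\mathbf z)=0$. A measurable minimizer $\hat{\mathbf z}$ of $\hat Q$ over $\mathcal D^K$ therefore satisfies $EQ(\hat{\mathbf z})\lesssim T^{-1/2}\le\psi_2$. By (4.2) and (4.3), $\hat f_{\hat{\mathbf z}}$ has risk $O(\psi_2)$. ∎

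**Proof of the upper bound in Theorem 3.3.** Let $D=\lfloor c_1\Lambda\rfloor$ with a small constant $c_1\le1/2$. If $D=0$, the estimator $0$ suffices. Otherwise, take $g\equiv1$, $b=T^{-1/(2\beta+3r+2)}$ and the polynomial gates associated with
$$u^*(d)=(1-d^2/L^2)^D,\qquad w^*(d)=\frac{1-u^*(d)}d.$$
Then $|u^*|\le1$ on $[-L,L]$. On $\mathcal D$ we have $|w^*|\le1$ and $e(d)\le2e^{-D/L^2}$. By Lemma 2.3, the bias is $O(b^\beta+e^{-D/L^2})$.

The construction needs $m\lesssim D$ copies. Each $M_\delta$ and $\dot M_\delta$ thus has conditional second moment $O(1+D/s)$. The polynomials have degree at most $2D$, and the absolute values of their coefficients sum to at most $2^D$. Hence (2.4) holds with $\eta=0$ and
$$A=b^{-2}\{C(1+D/s)\}^{CD}\le b^{-2}\,T^{C'c_1}.$$
The last step uses $D\le\log T$ and the definition of $\Lambda$. The constant $C'$ does not depend on $c_1$.

By (2.6), the variance is $O(b^{2\beta}T^{(r+1)C'c_1})$, which is $O(b^\beta)$ for small $c_1$. Since $\Lambda\le\log T/\log2$, the risk is $O(e^{-c\Lambda})$. ∎

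**Proof of Corollary 3.5.** All statistics are invariant under adding a constant to the data, so assume $\xi_0=0$. Let $Y^n$ interpolate linearly the values
$$Y^n_{iT/n}=\frac{T}{n\Delta_n}\sum_{l\le i}X_l,$$
and put $\iota=T^2n^{-\nu/(4+2\nu)}$. The total variation of $\xi$ on $[0,T]$ is $O(T)$, and $T/(n\Delta_n)=(T/(ns))^{1/2}$. The invariance principle therefore gives a Wiener process $W$, independent of $\xi$, with
$$\sup_{t\le T}\Big|Y^n_t-\int_0^t\xi_u\,du-\tau s^{-1/2}W_t\Big|=O_P(\iota).$$

Estimate the noise level by
$$\hat\sigma^2=\frac1T\sum_{1\le i\le T/(2\iota)}\big(Y^n_{2i\iota}-2Y^n_{(2i-1)\iota}+Y^n_{(2i-2)\iota}\big)^2 .$$
Uniformly in $i$, each second difference equals that of $\tau s^{-1/2}W$ up to $O_P(\iota)$. Hence $\hat\sigma^2=\tau^2/s+O_P(\iota^{1/2})$.

Put $s'=\min(s,T)$. Replacing $s$ by $s'$ does not change $\psi_2$, and it preserves the condition $s\ge C_0\log T$ for large $T$. Add to $Y^n$ an independent Wiener process multiplied by $(1/s'-\hat\sigma^2)_+^{1/2}$. The result is within $O_P(\iota^{1/4}T^{1/2})$, in the supremum norm, of an exact observation from (2.1) with parameter $s'$.

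After one more integration by parts, each statistic (2.3) is an ordinary integral of a smooth function of the paths of the copies. All bandwidths are at least $c/T$, and all paths have supremum norm $O_P(T^2)$. The gate $g$ has $O(\log T)$ factors, each bounded by one. On paths of norm at most $T^3$, the statistics are therefore Lipschitz in the supremum norm with constant $T^C$, uniformly in $x$ and $\mathbf z$.

For small $c_*$, the approximation thus changes $\hat f$, $\hat f_{\mathbf z}$ and $\hat Q$ uniformly by $O_P(1/T)$. Errors of this size do not affect the upper bound proofs of Theorems 3.1 and 3.2. ∎

### 4.3 Proofs of the lower bounds of Section 3

Fix a smooth probability density $f_*$ that is supported in $[1/4,2]$ and equals $1$ on $[1/3,1]$. Let $H$ have a fixed smooth density that vanishes on $(-\infty,1]$ and is a positive multiple of $e^{-x}$ on $[2,\infty)$.

We use stationary point processes made of independent, identically distributed *cycles*. A cycle is built as follows.

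- It has $r+1$ points. The $r$ *inner* spacings between them have a joint density $F$ with $\frac12f_*^{\otimes r}\le F\le\frac32f_*^{\otimes r}$.
- An independent *outer* spacing, larger than $1/2$, leads to the next cycle. Its density is at most $Ce^{-x}$ everywhere and at least $ce^{-x}$ on $[3,\infty)$, with absolute constants.
- The cycle may carry an independent label, which determines the marks of its points and whether they are deleted.

**Lemma 4.1.** *Such a process satisfies C.2 and C.3 if $L\ge L_0(r)$.*

**Proof.** The constants in this proof depend only on $r$. It suffices to check C.2 before deletion. Given the past, each spacing has conditional density at most $Ce^{-x}$. Hence, given the past up to any point, the expected density of later points at $t$ is at most $C$ times the conditional expectation of $\sum_{k_j<t}e^{-(t-k_j)}$. This sum is bounded, because all spacings are at least $1/4$. Successive conditioning bounds the factorial moment density of order $p$ by $C^p$.

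For C.3, consider the Markov process that records the label, the completed spacings and the age of the current cycle. Let $t_*=2r+4$. From any state, the remaining inner spacings sum to at most $2r$. By the bounds on the outer density, the starting time of the next cycle has density at least $c$ on $[t_*-1/4,t_*]$.

A cycle that starts in this interval has no second point by time $t_*$. So Doeblin's condition holds, and the process is exponentially $\phi$-mixing. The maximal correlation is at most $2\phi^{1/2}$ [Bradley, 2005], which gives C.3. ∎

The next lemma measures how much is learned about a single change point at frequency $\omega$. Let $\ell=1/(32s)$, and let $V/\ell$ have a fixed smooth density with compact support in $(0,1)$. For an observation $y$, put
$$\rho(\omega)=E\,\big|E[e^{\mathrm i\omega V}\mid y]\big|^2\le1 .$$

**Lemma 4.2.** *a) If $y=\big((t-V)_++s^{-1/2}W_t\big)_{0\le t\le\ell}$, then $\rho(\omega)\lesssim|s/\omega|^2$.*

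*b) Let $U=\arg\max_{x\in\mathbb R}\{W_x-|x|/2\}$ be independent of $V$. If $y=V+\frac3{2s}U$, then $\rho(\omega)\lesssim|s/\omega|^3$.*

**Proof.** In both parts we rescale time by a constant multiple of $1/s$, so that $V$ has a fixed smooth density $p_V$ compactly supported in $(0,1)$. It then suffices to prove the bounds $|\omega|^{-2}$ and $|\omega|^{-3}$ for $|\omega|\ge1$.

a) After rescaling, $dy_t=a1_{\{t>V\}}dt+dW_t$ on $[0,1]$, with $a=32^{-1/2}$. Let $E_*$ refer to the law of $y$ for $V=0$. Under this law, $B_t=y_t-at$ is a Wiener process, and the likelihood ratio of $V=x$ is $\mathcal L_x=\exp(-aB_x-a^2x/2)$. With $I(\omega)=\int e^{\mathrm i\omega x}p_V(x)\mathcal L_x\,dx$,
$$\rho(\omega)=E_*\frac{|I(\omega)|^2}{I(0)}\le\big(E_*|I(\omega)|^4\big)^{1/2}\big(E_*I(0)^{-2}\big)^{1/2}.$$
The last factor is bounded, since $I(0)^{-2}\le\int p_V(x)\mathcal L_x^{-2}dx$ by Jensen's inequality. Itô's formula gives
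$$\mathrm i\omega I(\omega)=-\int e^{\mathrm i\omega x}p_V'(x)\mathcal L_x\,dx+a\int e^{\mathrm i\omega x}p_V(x)\mathcal L_x\,dB_x .$$
By the Burkholder–Davis–Gundy inequality, the right side has a fourth moment bounded uniformly in $\omega$. This proves a).

b) After rescaling, $y=V+U$. By [Bhattacharya and Brockwell, 1976] and [Yao, 1987], $U$ has the density
$$p_U(x)=\tfrac32e^{|x|}\,\Phi_0\big(-\tfrac32\sqrt{|x|}\big)-\tfrac12\,\Phi_0\big(-\tfrac12\sqrt{|x|}\big),$$
where $\Phi_0$ is the standard normal distribution function. Use the identity $\Phi_0(-z)=\Phi_0'(z)\int_0^\infty e^{-zt-t^2/2}dt$. It gives $p_U(x)=e^{-|x|/8}q(\sqrt{|x|})$, where
$$q(z)=\frac1{2\sqrt{2\pi}}\int_0^\infty e^{-zt/2}\big(e^{-t^2/18}-e^{-t^2/2}\big)dt .$$
On $[0,\infty)$, the function $q$ and its derivatives are bounded, and $q(z)\gtrsim(1+z)^{-3}$. Consequently, for $x\ne0$,
$$|p_U^{(i)}(x)|\lesssim e^{-|x|/8}\big(1+|x|^{1/2-i}\big)\quad(i=1,2),$$
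$$e^{-|x|/8}(1+|x|)^{-3/2}\lesssim p_U(x)\lesssim e^{-|x|/8}.$$

Put $I_y(\omega)=\int e^{\mathrm i\omega x}p_V(x)p_U(y-x)\,dx$ and integrate by parts once. The region $|x-y|\le1/|\omega|$ then contributes $O(|\omega|^{-3/2}e^{-|y|/8})$. On its complement, a second integration by parts gives the same bound for both the boundary terms and the integral. Since $I_y(0)\gtrsim e^{-|y|/8}(1+|y|)^{-3/2}$,
$$\rho(\omega)=\int\frac{|I_y(\omega)|^2}{I_y(0)}\,dy\lesssim|\omega|^{-3}.\qquad∎$$

**Proof of the lower bounds in Theorems 3.1 and 3.2, and of Theorem 3.4.** Since $\mathcal P_1\subset\mathcal P_K\subset\mathcal P$, we work in $\mathcal P_1$, with $d_j=1$ and $\xi_0=0$. Take $\gamma=2$ for the observation (2.1) and $\gamma=3$ for the observation (3.2). Put $b=\psi_\gamma^{1/\beta}/4$.

*Step 1: the hypotheses.* Let $0\ne\varphi_0\in C_c^\infty((0,1)^r)$. With the convention $\partial_0=\partial_{r+1}=0$, define
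$$\varphi=\prod_{p=0}^r(\partial_{p+1}-\partial_p)^2\varphi_0 .$$
Then $\varphi\ne0$. It integrates to zero in $x_1$ and in $x_r$, and its first moments vanish.

Choose $\lfloor1/(4b)\rfloor^r$ disjoint cubes $x^i+(0,b)^r$ in $[1/2,3/4]^r$. For a binary vector $\theta$ and a small constant $\alpha>0$, let
$$F_\theta(x)=f_*^{\otimes r}(x)+\alpha b^\beta\sum_i\theta_i\,\varphi\big((x-x^i)/b\big).$$
For each cycle, draw independently inner spacings $x\sim F_\theta$, a copy of $H$, and copies $V_0,\dots,V_r$ of $V$. The outer spacing is $H-V_r+V_0'$, where $V_0'$ belongs to the next cycle. The outer spacings are independent of each other and of the inner spacings, so Lemma 4.1 applies.

The mean cycle length $1/\lambda$ does not depend on $\theta$. Consider a run of $r$ consecutive spacings that is not the inner block of a cycle. It omits $x_1$ or $x_r$ of each inner block that it meets, so its law does not depend on $\theta$ either. The target is therefore $f_\theta=\lambda F_\theta+f^\circ$, where $f^\circ$ is free of $\theta$ and has bounded derivatives. Thus all hypotheses lie in $\mathcal P_1$ for $L\ge L_0$. Changing $\theta_i$ changes $f_\theta$ on one cube only, by an amount of order $\alpha b^{\beta+r}$ in $L^1$.

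*Step 2: a more informative experiment.* For the points $k_0,\dots,k_r$ of a cycle, put $\tilde k_p=k_p-V_p$, and regard the cycle as starting at $\tilde k_0$. The cycles are again independent and identically distributed. The spacings of the $\tilde k_p$ are
$$\tilde x_p=x_p+V_{p-1}-V_p\quad(1\le p\le r),$$
followed by $H$.

Reveal the cycle covering time $0$ completely, including its position. For each of the next $\lceil LT\rceil+1$ cycles, reveal $(\tilde x,H,y_0,\dots,y_r)$. Here $y_p$ is an observation of $V_p$ as in Lemma 4.2 a) if $\gamma=2$, and as in Lemma 4.2 b) if $\gamma=3$.

For $\gamma=2$, the signal is now known outside the disjoint windows $[\tilde k_p,\tilde k_p+\ell]$. Inside such a window, the increments of $Y$ are those of $y_p$ plus a known linear function. So $Y$ can be simulated from the revealed variables without knowing $\theta$.

For $\gamma=3$, consider the moving sum in (3.2) at $t=k_j+x$ with $|x|\le G/2$. It equals
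$$G-|x|+s^{-1/2}\big(N_j+\sqrt6\,B_j(x)\big).$$
Here $N_j\sim N(0,2G)$. The process $B_j$ is a two-sided Wiener process, because it combines increments of $W$ on three non-overlapping intervals with weights $1,-2,1$. Spacings exceed $3G$, so the $B_j$ are independent of each other and of $\xi$.

Extend each $B_j$ independently to $\mathbb R$. With probability at least $1-Ce^{-csG}$, the displayed expression is positive on $[-G/2,G/2]$ and its maximizer over $\mathbb R$ lies in that interval. By Brownian scaling, this maximizer has the law of $\frac3{2s}U$. Hence the $\hat k_j$ can be simulated as the points $\tilde k_p+y_p$, up to a total variation error of $CTe^{-csG}$. This error is at most $1/8$ if $C_1$ is large.

*Step 3: information in one cycle.* Let $\theta$ and $\theta'$ differ in one coordinate. The law of $(H,y_0,\dots,y_r)$ does not depend on $\theta$. Given these variables, $\tilde x$ has density $F_\theta*\Pi_y$, where $\Pi_y$ is the conditional law of $(V_{p-1}-V_p)_{1\le p\le r}$. This law is supported in $[-\ell,\ell]^r$. With $\omega_0=\omega_{r+1}=0$, its Fourier transform is
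$$\prod_{p=0}^rE\big[e^{\mathrm i(\omega_{p+1}-\omega_p)V_p}\mid y_p\big].$$

On the support of $(F_\theta-F_{\theta'})*\Pi_y$ we have $F_{\theta'}*\Pi_y\ge1/2$. By Plancherel's identity and the independence of the $y_p$, the $\chi^2$-divergence for one cycle satisfies
$$\chi^2\lesssim\alpha^2b^{2\beta+r}\int|\hat\varphi(\omega)|^2\prod_{p=0}^r\rho\Big(\frac{\omega_{p+1}-\omega_p}b\Big)d\omega .$$
Now $|\hat\varphi(\omega)|^2=|\hat\varphi_0(\omega)|^2\prod_p|\omega_{p+1}-\omega_p|^4$. Lemma 4.2 and the bound $\rho\le1$ therefore give
$$\chi^2\lesssim\alpha^2b^{2\beta+r}\min\{1,(sb)^{\gamma(r+1)}\}\lesssim\alpha^2/T,$$
where the last step follows from the choice of $b$.

*Step 4: conclusion.* The cycle covering time $0$ is length biased, with a normalizing constant that does not depend on $\theta$. Its likelihood ratio is $F_\theta/F_{\theta'}=1+O(\alpha)$. The later cycles are independent of it.

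By Pinsker's inequality, neighboring hypotheses are at total variation distance $O(\alpha)$ in the enlarged experiment. For small $\alpha$, their distance in the original experiment is thus at most $1/2$. Assouad's lemma [Tsybakov, 2009, Theorem 2.12] bounds the risk below by a constant multiple of $b^{-r}\alpha b^{\beta+r}\asymp\psi_\gamma$. ∎

**Proof of the lower bound in Theorem 3.3.** If $s>\log T$, then $\mathcal R(\mathcal P)\gtrsim\psi_2\ge T^{-1/2}\ge e^{-\Lambda}$ by Theorem 3.2. So let $s\le\log T$, and put $D=\lceil C_2\Lambda\rceil$ with a large constant $C_2$.

Let $z_i=1+i/D$ for $0\le i\le D$. Lagrange interpolation gives coefficients $\alpha_i$ such that $P(0)=\sum_i\alpha_iP(z_i)$ for all polynomials $P$ of degree at most $D$. They satisfy
$$1\le\sum_i|\alpha_i|\le\sum_{i=0}^D\frac{(2D)^D}{i!\,(D-i)!}\le(4e)^D.$$
The signed measure $\vartheta=\delta_0-\sum_i\alpha_i\delta_{z_i}$ has total mass zero and variation norm $v_D\in[2,1+(4e)^D]$. Hence
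$$\nu_\pm=\tfrac12\delta_1+\vartheta^\pm/v_D$$
are probability measures on $\{0\}\cup[1,2]$ with the same first $D$ moments. Moreover, $\nu_+(\{0\})=1/v_D$ and $\nu_-(\{0\})=0$.

Take cycles with $F=f_*^{\otimes r}$, outer spacing $H$ and label $B\sim\nu_\pm$. Let the signal equal $pB$ on the $p$-th inner spacing and $0$ on the outer spacing. If $B=0$, the points of the cycle are not change points and are deleted.

The target densities $f_\pm$ are sums of products of $f_*$ and of a mixture of translates of the density of $H$. They therefore have bounded derivatives. By Lemma 4.1, both laws lie in $\mathcal P$ for $L\ge L_0$. On $[1/3,1/2]^r$ we have $f_\pm=\lambda(1-\nu_\pm(\{0\}))$, where $1/\lambda$ is the mean cycle length. Thus
$$\|f_+-f_-\|\gtrsim1/v_D\gtrsim e^{-C\Lambda}.$$

Reveal the positions of all points of all cycles, deleted or not. Their law is the same under both hypotheses. At most $T+2$ cycles meet $[0,T]$. In each of them, a sufficient statistic is $B$ plus centered Gaussian noise of variance at least $1/(2r^3s)$.

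The $l$-th moments of $\nu_+$ and $\nu_-$ agree for $l\le D$ and differ by at most $2^l$ otherwise. Expand the Gaussian density in Hermite polynomials and apply the Cauchy–Schwarz inequality. This bounds the total variation distance for one cycle by
$$\frac12\Big(\sum_{l>D}\frac{(8r^3s)^l}{l!}\Big)^{1/2}\le\frac12\Big(\frac{8er^3s}{D}\Big)^{D/2},$$
provided that $D\ge16er^3s$.

Put $y=s^{-1}\log T\ge1$. For large $C_2$,
$$\frac{D}{8er^3s}\ge\frac{C_2\,y}{8er^3\log(2+y)}\ge\max\{2,\sqrt{2+y}\}.$$
The total variation distance between the two experiments is then at most $\frac12(T+2)T^{-C_2/4}\le\frac12$. The two point bound gives $\mathcal R(\mathcal P)\gtrsim\|f_+-f_-\|\gtrsim e^{-C\Lambda}$. ∎
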